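# A SHORT CONVERGENCE PROOF FOR THE DWINDLING FILTER LINE SEARCH METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the convergence theorem of Chen and Sun for their dwindling filter line search method. The objective is twice continuously differentiable with a compact initial level set, and the search directions, after scaling, satisfy the usual gradient-related and negative curvature conditions. Then every infinite run has a critical limit point, and a unique limit point is second-order critical. The proof rests on one lemma, which bounds the step-length along both search directions by the same Taylor estimate. The second-order result follows from this lemma directly, without the first-order result.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, with gradient $g$ and Hessian $H$. This paper concerns the problem

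$$\min_{x\in\mathbb R^n} f(x).\tag{1.1}$$

The values of $f,g,H$ at an iterate $x_k$ are written $f_k,g_k,H_k$, and $g_{k,j}$ is the $j$-th component of $g_k$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\lambda_{\min}$ denotes the least eigenvalue.

Filters originate in the work of Fletcher and Leyffer [4] on constrained problems. Gould, Leyffer and Toint [5] introduced a multidimensional filter, and Gould, Sainvitu and Toint [7] applied it to (1.1) within a trust region method. A modified trust region method with stronger guarantees is studied in [3]. Chen and Sun [1] adapted this filter to line searches by letting its envelope shrink with the step-length.

Second-order line searches go back to McCormick [8] and Moré and Sorensen [9]. They work with a gradient-related direction $s_k$, for which

$$g_k^\top s_k\le -c_1\|g_k\|^2,\qquad \|s_k\|\le c_2\|g_k\|\tag{1.2}$$

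with constants $c_1,c_2>0$, and a negative curvature direction $d_k$, for which

$$g_k^\top d_k\le 0,\qquad d_k^\top H_kd_k\le 0,\tag{1.3}$$

$$d_k^\top H_kd_k\to0\quad\Longrightarrow\quad \min(0,\lambda_{\min}(H_k))\to0.\tag{1.4}$$

Like the method of Gould, Lucidi, Roma and Toint [6], the algorithm of [1] follows just one of these directions at each iteration. The main result of [1, Theorems 4.6 and 4.7] states that, for an infinite run with a compact initial level set, $\liminf\|g_k\|=0$ and a unique limit point $x^*$ is second-order critical. The latter means that $g(x^*)=0$ and $H(x^*)$ is positive semidefinite.

The original proof, which is the only one we know, treats the two directions separately. It uses a subsequence argument for $d_k$, a Lipschitz estimate for $s_k$, and a lemma of [6] for the termination of the line search. It then combines three limit theorems into the first-order result. A further argument with the Rayleigh quotient of $d_k$ gives the second-order result.

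Our observation is that the two directions need not be distinguished. Along either one, the model in the line search is exactly a Taylor polynomial of order one or two, and its coefficients are nonpositive. It therefore dominates its own remainder. This gives a single lemma that replaces all three line search arguments and yields the second-order result at once. The first-order result becomes a count of iterations.

Several ingredients are known. The count has the same three stages as the analyses in [1, 7], and its compactness argument for filter entries comes from [5, 7]. Taylor estimates for second-order Armijo rules are classical [6, 8, 9]. Curtis and Robinson [2] control both the gradient and the curvature by one model decrease, for a monotone method with Lipschitz continuous gradient and Hessian. No result of these papers is assumed below.

Sections 2 and 3 recall the filter and the algorithm. Section 4 contains the proof, and Section 5 concludes.

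## 2. THE DWINDLING FILTER

Fix $\gamma>0$ and a nondecreasing function $\phi:[0,1]\to[0,\infty)$ that is positive on $(0,1]$. All choices allowed in [1] have these properties.

A filter $\mathcal F$ is a finite set of stored gradients. A trial gradient $w$, obtained with step-length $\alpha\in(0,1]$, is *acceptable* if

$$\text{each } v\in\mathcal F \text{ has an index } j \text{ with }\ |w_j|\le |v_j|-\gamma\phi(\alpha)\|v\|.\tag{2.1}$$

When $w$ is added to $\mathcal F$, the entries $v$ with $|v_j|>|w_j|$ for all $j$ are deleted. Thus an entry is deleted only in favor of one whose components are smaller in absolute value.

## 3. THE DWINDLING FILTER LINE SEARCH ALGORITHM

The algorithm of [1] uses the model

$$m_k(p):=g_k^\top p+\tfrac12\min(p^\top H_kp,\,0)\tag{3.1}$$

and, along the selected direction $p_k$, the Armijo test

$$f(x_k+\alpha p_k)-f_k\le\mu\, m_k(\alpha p_k).\tag{3.2}$$

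---

**Algorithm 1** (DFLS, Chen and Sun [1]).

**Step 0.** Choose $x_0$, constants $\mu,\beta\in(0,1)$ and $\tau>0$, and a tolerance $\mathrm{tol}\ge0$. Put $\mathcal F=\emptyset$, $F_0=f_0$ and $k=0$.

**Step 1.** Stop if $\|g_k\|_\infty\le\mathrm{tol}$.

**Step 2.** Compute $s_k$ and a negative curvature direction $\hat d_k$. Put $d_k=|\hat d_k^\top H_k\hat d_k|\,\hat d_k/\|\hat d_k\|^3$, or $d_k=0$ if $\hat d_k=0$.

**Step 3.** If $m_k(s_k)\le\tau m_k(d_k)$, put $p_k=s_k$ and go to Step 4. Otherwise put $p_k=d_k$ and go to Step 5.

**Step 4.** Let $\alpha_k$ be the first of $\alpha=1,\beta,\beta^2,\dots$ for which one of the following holds.

- *Armijo step:* the test (3.2) is passed.
- *Filter step:* (3.2) fails, $\hat d_k=0$, $f(x_k+\alpha p_k)\le F_k$, and $g(x_k+\alpha p_k)$ is acceptable. This gradient is then added to $\mathcal F$.

Put $F_{k+1}=F_k$ and go to Step 6.

**Step 5.** *Curvature step.* If $\alpha=1$ passes (3.2), take any $\alpha_k\ge1$ that passes it. Otherwise let $\alpha_k$ be the first of $\beta,\beta^2,\dots$ that passes it. Put $F_{k+1}=f(x_k+\alpha_kp_k)$ and $\mathcal F=\emptyset$.

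**Step 6.** Put $x_{k+1}=x_k+\alpha_kp_k$, increase $k$ by one, and return to Step 1.

---

The version in [1] is a special case: there $\mu<\frac12$, and the step-length in Step 5 is always a power of $\beta$.

## 4. CONVERGENCE ANALYSIS

We work under the hypotheses used in [1].

**Assumption 4.1.** *The function $f$ is of class $C^2$, and $\Omega:=\{x\mid f(x)\le f_0\}$ is compact. Algorithm 1 does not stop, and $s_k$ and the scaled directions $d_k$ satisfy (1.2)–(1.4).*

By (1.2) and (1.3), $m_k(\alpha p_k)\le0$ for $\alpha\ge0$. So Armijo and curvature steps do not increase $f$, while filter steps keep it at most $F_k$. By induction,

$$f_k\le F_k\qquad\text{and}\qquad F_{k+1}\le F_k\le f_0.\tag{4.1}$$

Hence $x_k\in\Omega$, and $f_k$, $F_k$, $g_k$ and $H_k$ are bounded, say $\|H_k\|\le M$. The directions $p_k$ are bounded too, since $\|s_k\|\le c_2\|g_k\|$ and $\|d_k\|\le\|H_k\|$.

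We measure criticality by

$$\chi_k:=-m_k(p_k).$$

By Step 3, either $\chi_k=|m_k(s_k)|\ge\tau|m_k(d_k)|$ or $\chi_k=|m_k(d_k)|>\tau^{-1}|m_k(s_k)|$. In both cases (1.2) and (1.3) give

$$\chi_k\ \ge\ \min(\tau,\tau^{-1})\,\max\Big(c_1\|g_k\|^2,\ \tfrac12|d_k^\top H_kd_k|\Big).\tag{4.2}$$

In particular $\chi_k>0$, because $g_k\neq0$ after Step 1. The next lemma is all that we need about the line search.

**Lemma 4.2.** *Under Assumption 4.1, for each $\delta>0$ there is an $\eta\in(0,1)$ such that, at every iteration with $\chi_k\ge\delta$, the line search terminates with*

$$\alpha_k\ge\eta\qquad\text{and}\qquad m_k(x_{k+1}-x_k)\le-\delta\eta^2 .$$

*Proof.* Let $r=1$ if $p_k^\top H_kp_k>0$, and $r=2$ otherwise. By (3.1), $m_k(\alpha p_k)$ is the Taylor polynomial of order $r$ of $\alpha\mapsto f(x_k+\alpha p_k)-f_k$ at $0$. Its coefficients are nonpositive and sum to $-\chi_k$, so

$$m_k(\alpha p_k)\le-\delta\alpha^r\qquad(0<\alpha\le1).\tag{4.3}$$

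The remainder is $\alpha\,(g(\xi)-g_k)^\top p_k$ if $r=1$ and $\frac12\alpha^2p_k^\top(H(\xi)-H_k)p_k$ if $r=2$, where $\xi$ lies between $x_k$ and $x_k+\alpha p_k$. It is $o(\alpha^r)$ uniformly in $k$, because $x_k$ and $p_k$ are bounded and $g$ and $H$ are uniformly continuous on bounded sets. Thus there is an $\bar\alpha\in(0,1]$, independent of $k$, such that

$$f(x_k+\alpha p_k)-f_k\ \le\ m_k(\alpha p_k)+(1-\mu)\delta\alpha^r\ \le\ \mu\,m_k(\alpha p_k)\qquad(0<\alpha\le\bar\alpha).$$

No step-length in $(0,\bar\alpha]$ is rejected, so the search ends with $\alpha_k\ge\eta:=\beta\bar\alpha$. Since $m_k(\alpha p_k)$ is nonincreasing for $\alpha\ge0$, (4.3) gives $m_k(\alpha_kp_k)\le m_k(\eta p_k)\le-\delta\eta^2$. $\square$

We first obtain the first-order result, [1, Theorem 4.6].

**Theorem 4.3.** *Under Assumption 4.1, $\liminf_{k\to\infty}\chi_k=0$. Consequently,*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

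*Proof.* By (4.2), only the first claim needs proof. If it fails, then $\delta:=\inf_k\chi_k>0$. By Lemma 4.2 and (3.2), $\alpha_k\ge\eta$ for all $k$, and every Armijo or curvature step lowers $f$ by at least $\sigma:=\mu\delta\eta^2$. We show that each kind of step occurs finitely often, which is impossible in an infinite run.

*Curvature steps.* Each one gives $F_{k+1}=f_{k+1}\le f_k-\sigma\le F_k-\sigma$. Since $F_k$ is nonincreasing and bounded, there are finitely many. Let $k_0$ be the index following the last one, or $k_0=0$ if there is none. The filter is empty at the start of iteration $k_0$ and is never reset again.

*Filter steps.* For $k\ge k_0$ we have $p_k=s_k$, so $\delta\le\chi_k\le(c_2+\frac12Mc_2^2)\|g_k\|^2$. Hence all filter entries from $k_0$ onward have norm at least some $\epsilon>0$. Let iterations $i$ and $k$ be filter steps, with $k_0\le i<k$. At iteration $k$ the filter contains a vector $v$ with $|v_j|\le|g_{i+1,j}|$ for all $j$, namely $g_{i+1}$ itself or the entry that has replaced it through successive deletions. By (2.1), for some $j$,

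$$|g_{k+1,j}|\ \le\ |v_j|-\gamma\phi(\alpha_k)\|v\|\ \le\ |g_{i+1,j}|-\gamma\phi(\eta)\epsilon .$$

So the added gradients are pairwise at distance at least $\gamma\phi(\eta)\epsilon>0$. They lie in a bounded set, so there are finitely many.

*Armijo steps.* After the last curvature or filter step, every iteration lowers $f$ by at least $\sigma$. Since $f_k$ is bounded, there are finitely many of these as well. $\square$

The second-order result, [1, Theorem 4.7], does not need Theorem 4.3.

**Theorem 4.4.** *Under Assumption 4.1, if $\{x_k\}$ has exactly one limit point, then that point is second-order critical. More generally, if $x_{k+1}-x_k\to0$, then every limit point is second-order critical.*

*Proof.* A bounded sequence with one limit point converges, so it suffices to treat the case $x_{k+1}-x_k\to0$. Since $g_k$ and $H_k$ are bounded, $m_k(x_{k+1}-x_k)\to0$. By Lemma 4.2, for each $\delta>0$ only finitely many $k$ have $\chi_k\ge\delta$; that is, $\chi_k\to0$. Now (4.2) gives $g_k\to0$ and $d_k^\top H_kd_k\to0$, and (1.4) gives $\min(0,\lambda_{\min}(H_k))\to0$. The claim follows from the continuity of $g$ and $H$. $\square$

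The proof is now complete. We add a comment on the hypotheses.

**Remark 4.5.** Chen and Sun state that (1.4) passes from $\hat d_k$ to the scaled direction $d_k$, and their proof applies it to $d_k$, as ours does. It does pass when $\{\hat d_k\}$ is bounded. Indeed, if $\rho_k$ is the Rayleigh quotient of $\hat d_k\ne0$, then $d_k^\top H_kd_k=\rho_k^3$ and $\hat d_k^\top H_k\hat d_k=\rho_k\|\hat d_k\|^2$.

For unbounded $\{\hat d_k\}$, the second-order theorem is false if (1.4) is imposed on $\hat d_k$ alone. Take $f(u,v)=\frac12u^2-\frac12v^2+\frac14v^4$, $x_0=(1,0)$, $\mu<\frac12$, $\mathrm{tol}=0$, $s_k=-\frac12g_k$ and $\hat d_k=(-t_k,\sqrt{1+t_k^2})$ with $t_k>0$. On the axis $v=0$ we have $\hat d_k^\top H_k\hat d_k=-1$, so (1.4) holds vacuously for $\hat d_k$. But $\|d_k\|=1/(1+2t_k^2)$, so Step 3 always selects $s_k$ if each $t_k$ is large enough. Then $x_k=(2^{-k},0)$ tends to a point where the Hessian is indefinite.

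## 5. CONCLUSION

Under Assumption 4.1, both convergence theorems of Chen and Sun follow from one uniform Taylor estimate. The second-order theorem uses the filter steps only through the bound (4.1), and it remains true when uniqueness of the limit point is weakened to $x_{k+1}-x_k\to0$. The first-order theorem uses only the monotonicity and positivity of $\phi$. It therefore covers the dwindling envelopes of [1] as well as the fixed envelope $\phi\equiv1$.
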